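# What Distance Metric Learning Learns from Nearest-Neighbor Triplets: Collapse, Drift and a Label-Blind Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance metric learning (DML) is often trained on triplets that join each example to its nearest neighbor of the same class and its nearest neighbor of another class. We determine what this procedure learns as the sample size $n$ grows in a fixed dimension $d$. When the classes overlap, it returns the metric that was used to find the neighbors, regardless of which features carry the label. This requires no smoothness of the class densities, and in a smooth setting the same collapse occurs for LMNN.

For smooth periodic densities and $d\ge5$, we compute the first correction, which has order $n^{-2/d}$, and solve the limiting dynamics of repeated re-mining. The correction can have the wrong sign. On an explicit problem with one informative feature, re-mining drives the relative weight of that feature to zero and multiplies the excess nearest-neighbor error by an arbitrarily large factor. Finally, we show that if neighbors are drawn before their labels are read, the same objective converges in one round to a metric that ignores exactly the irrelevant directions.

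## 1. Introduction

Nearest-neighbor classification, retrieval and clustering all depend on a choice of distance, and DML aims to make this choice from data. Supervision commonly takes the form of triplets $(x_i,x_j,x_k)$, each asking that the anchor $x_i$ be closer to $x_j$ than to $x_k$. A positive semi-definite (PSD) matrix is then fitted by minimizing a convex loss over the triplets.

Qian, Jin, Yi, Zhang and Zhu [1] gave two efficient stochastic solvers for this problem, Mini-SGD and AS-SGD, with guarantees on the training loss. In their experiments, $x_j$ is the Euclidean nearest neighbor of $x_i$ within its class (the *hit*), and $x_k$ is the nearest one outside its class (the *miss*). Their guarantees treat the triplets as given. We ask what the minimizer itself converges to. This is not an ordinary generalization question, because the distribution of the triplets changes with the sample size.

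The selection of neighbors creates a signal of its own. Where the anchor's class is in the majority, the miss tends to come from a larger ball than the hit. It is then farther away, on average, in every coordinate, including those unrelated to the label. The usual response to poorly chosen neighbors is *re-mining*: find them again under the learned metric and retrain [2].

In this work, we establish four facts about this pipeline.

- **Collapse.** The signal created by selection dominates, and the learned metric converges, up to scale, to the mining metric.
- **Drift.** Each round of re-mining adds $n^{-2/d}H$ for an explicit matrix $H$. A fixed change of the metric therefore takes order $n^{2/d}$ rounds.
- **Wrong direction.** The matrix $H$ can be negative on the only informative feature.
- **Remedy.** A change in how triplets are sampled, with the loss left as it is, recovers the informative subspace.

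Section 2 discusses earlier work, Section 3 states the results, and Section 4 lists their limits. All proofs are in the appendix.

## 2. Related Work

Nearest hits and misses originate in the Relief algorithm [3] and underlie margin-based feature selection [4]. LMNN [2] also fixes its same-class neighbors by Euclidean distance. It has long been recognized that these neighbors may be poor ones under the final metric. This motivated multi-pass LMNN [2] and iterative Relief [5], and the convergence of multi-pass LMNN on a fixed dataset was studied in [6]. To our knowledge, the large-sample limit of the learned metric has not been identified, with or without re-mining.

Statistical analyses of DML, such as [7, 8], compare the empirical risk with a fixed population risk. They cover pairs or triplets formed without a neighbor search, and so do not apply here.

The local analysis of nearest-neighbor rules begins with Cover and Hart [9]. The $n^{-2/d}$ term in their error, and its dependence on the metric, appear in [10, 11], and Noh, Zhang and Lee [12] design a metric to reduce it. We borrow this type of expansion, together with local Poisson approximation [13]. Those works evaluate a given metric, whereas we locate the minimizer of the training objective.

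The limit of our remedy is a gradient outer product matrix. Consistent estimators of such matrices are known [14, 15], and the density weighting we use resembles that of [16]. Our contribution there is to show that the triplet objective is itself such an estimator when its triplets are sampled suitably.

## 3. Large-Sample Behavior of DML with Mined Triplets

We begin with the objective and its local limit, then treat a single round, repeated rounds, and the new sampling rule. All random limits are in probability as $n\to\infty$.

### 3.1 DML with Nearest-Neighbor Triplets

Let $(x_i,y_i)$, $i\le n$, be i.i.d. with finitely many classes. Write $f_y(x)$ for the joint density, $f=\sum_yf_y$, and $\eta_y=f_y/f$. Let $h=n^{-1/d}$, let $\kappa$ be the volume of the unit ball, and let $|z|_M^2=z^\top Mz$.

A *mining metric* is a matrix $G\succ0$ with $\det G=1$. Let $x_{j(i)}$ and $x_{k(i)}$ be the hit and the miss of $x_i$ under $|\cdot|_G$. Set
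$$v_i=\frac{x_{j(i)}-x_i}{h},\qquad u_i=\frac{x_{k(i)}-x_i}{h},\qquad A_i=u_iu_i^\top-v_iv_i^\top,$$
with $u_i=v_i=0$ if either neighbor is absent. The learned metric $\widehat M(G)$ solves
$$\min_{M\succeq0,\ \|M\|_F\le R_n}\ \mathcal L_G(M)=\frac1n\sum_{i=1}^n\ell\big(h^2\langle M,A_i\rangle\big),\qquad \ell(z)=\frac1L\log\big(1+e^{-L(z-1)}\big).\tag{1}$$
Here $L>0$ is fixed and $R_n\in(0,\infty]$. For $G=I$, this is the objective from which the experiments of [1] draw their stochastic gradients. The loss is positive, decreasing and strictly convex. Its second and third derivatives are bounded, and $|\ell'(z)|\le\min(1,e^{L(1-z)})$.

The *local model* is defined as follows. Draw $(x,y)$ from the data distribution and put $a=f_y(x)$ and $b=f(x)-f_y(x)$. If $b>0$, draw $v,u\in\mathbb R^d$ independently with densities
$$a\,e^{-\kappa a|v|^d}\qquad\text{and}\qquad b\,e^{-\kappa b|u|^d}.$$
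Let $A=uu^\top-vv^\top$ and $D=|u|^2-|v|^2$. The symbol $\mathbb E$ denotes expectation in this model, with the event $b=0$ contributing zero. Define $\Lambda(B)=\mathbb E\,\ell(\langle B,A\rangle)$.

Our overlap condition is
$$\mathbb E D>0\quad(\text{possibly }+\infty).\tag{O}$$
It says that the classes overlap and that, on the overlap, misses are farther than hits on average. For two classes, $\mathbb ED$ is a positive multiple of
$$\int_{f_1f_2>0}(f_1-f_2)\big(f_2^{-2/d}-f_1^{-2/d}\big).$$
In that case (O) holds exactly when $\eta_1(x)\notin\{0,\frac12,1\}$ with positive probability.

**Proposition 1.** *Suppose $d\ge3$, the features are bounded, and (O) holds. Then $s\mapsto\Lambda(sI)$ has a unique minimizer $c>0$. For every $s\in(0,\infty]$, the unique minimizer of $\Lambda$ over $\{B\succ0:\|B\|_F\le s\}$ is $\min(c,s/\sqrt d)\,I$.*

For the finer results we remove boundary effects by assuming:

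**(S)** The features lie on the torus $\mathbb R^d/\mathbb Z^d$, with differences represented in $[-\frac12,\frac12)^d$. There are at least two classes, and each $f_y$ is positive and of class $C^3$.

### 3.2 Collapse to the Mining Metric

The first theorem needs no regularity of the densities.

**Theorem 1.** *Suppose $d\ge3$, the features are bounded in $\mathbb R^d$, and (O) holds. Assume one of the following:*

1. *$\liminf_n n^{-2/d}R_n>0$;*
2. *$\max_y\eta_y\le1-\epsilon$ almost surely for some $\epsilon>0$, with $R_n$ arbitrary.*

*Then*
$$\widehat M(I)/\|\widehat M(I)\|_F\to I/\sqrt d.$$
*If $R_n=\infty$, then $n^{-2/d}\widehat M(G)\to cG$ for every mining metric $G$.*

**Remark 1.** Condition 1 includes the problem with no norm constraint. Condition 2 allows the fixed radius used in [1], and holds under any positive rate of uniform label noise. Under condition 1, the conclusion also holds for every feasible solution whose optimization error tends to zero, so it does not depend on the solver. Note that $\Lambda$ depends only on the distribution of $(a,b)$. Even a volume-preserving scrambling of the feature space leaves it unchanged.

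One might hope that using all misses, as LMNN does, prevents the collapse. Let $T_i$ be the set of the $k$ Euclidean nearest hits of $x_i$. LMNN minimizes, over $M\succeq0$,
$$\frac1n\sum_i\sum_{j\in T_i}\Big[(1-\mu)|x_i-x_j|_M^2+\mu\sum_{l:\,y_l\ne y_i}\big(1+|x_i-x_j|_M^2-|x_i-x_l|_M^2\big)_+\Big].$$

**Theorem 2.** *Assume (S), and fix $d\ge1$, $k\ge1$ and $\mu\in(0,1)$. The LMNN solution satisfies $n^{-2/d}\widehat M_{\rm LMNN}\to c'I$ for some $c'>0$.*

### 3.3 Drift under Repeated Mining

> **Algorithm 1: DML with re-mining**
> 1. Set $G_0=I$.
> 2. For $k=0,1,\ldots$, find the hits and misses of the same sample under $G_k$, and solve (1) with $R_n=\infty$.
> 3. Set $G_{k+1}=\widehat M(G_k)/\det(\widehat M(G_k))^{1/d}$.

Write $\nabla^2a$ and $\nabla^2b$ for the Hessians of $f_y$ and $f-f_y$ at the anchor, and define
$$H=\frac{\mathbb E\Big[|\ell'(cD)|\Big(|u|^4\,\dfrac{\nabla^2b}{b}-|v|^4\,\dfrac{\nabla^2a}{a}\Big)\Big]}{2c\;\mathbb E\big[\ell''(cD)\,(|u|^4+|v|^4)\big]}.\tag{2}$$
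This matrix depends on neither $n$ nor the mining metric.

**Theorem 3.** *Assume (S), (O), $d\ge5$ and $R_n=\infty$. Uniformly over $G$ in any compact set of mining metrics, $\widehat M(G)$ is a positive multiple of*
$$G+n^{-2/d}H+o_P(n^{-2/d}).\tag{3}$$
*Moreover, let $t\ge0$ satisfy $I+tH\succ0$, and let $\tau=\int_0^t\det(I+sH)^{-1/d}\,ds$. Then*
$$G_{\lfloor\tau n^{2/d}\rfloor}\to\frac{I+tH}{\det(I+tH)^{1/d}}.\tag{4}$$
*If $k=o(n^{2/d})$, then $G_k\to I$.*

**Remark 2.** Up to scale, re-mining follows a straight line from the Euclidean metric, and more data makes it slower. The condition $d\ge5$ ensures that the drift $n^{-2/d}$ exceeds the sampling error $n^{-1/2}$.

We next show that the line can lead the wrong way. Take uniform features on the torus and two classes, with
$$\Pr(y=1\mid x)=\eta(x^{(1)}),\qquad \eta(s)=\sqrt{\varepsilon^2\cos^2\pi s+\tfrac9{16}\sin^2\pi s}.\tag{5}$$
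Only the first coordinate $x^{(1)}$ is informative. Let $e_n(G)$ be the leave-one-out error of the 1-nearest-neighbor rule under $G$. Its limit is $e_\infty=2\int\eta(1-\eta)$.

**Theorem 4.** *Let $d\ge5$ and $L>0$, and fix a sufficiently small $\varepsilon>0$ in (5). Then $H=-\gamma e_1e_1^\top$ with $\gamma>0$. Put $\tau_*=d/(\gamma(d-1))$. For $0\le\tau<\tau_*$, $k=\lfloor\tau n^{2/d}\rfloor$ and every $j\ge2$,*
$$\frac{(G_k)_{11}}{(G_k)_{jj}}\to\Big(1-\frac{\tau}{\tau_*}\Big)^{d/(d-1)},\qquad \frac{e_n(G_k)-e_\infty}{e_n(I)-e_\infty}\to\frac1{1-\tau/\tau_*}.$$

**Remark 3.** By (3), even the first round gives the informative feature less weight than every irrelevant one. The cause is the region where class 1 is rare. Anchors of that class have distant hits, which lie preferentially along the informative direction. Since the loss grows linearly on violated triplets, it is reduced by shrinking that direction. We do not claim that the sign is wrong for every distribution.

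### 3.4 Label-Blind Sampling of Triplets

Call two examples *neighbors* if their Euclidean distance is at most $r=n^{-1/d}\log^2n$. Let $N_i$ be the number of neighbors of $x_i$.

> **Algorithm 2: Label-blind triplet sampling**
> 1. Draw an ordered pair of neighbors $(i,j)$ uniformly.
> 2. Draw $k$ uniformly from the other neighbors of $i$. Restart if there are none.
> 3. If $y_j=y_i\ne y_k$, return $(x_i,x_j,x_k)$. Otherwise restart.

This sampler can feed any of the solvers in [1]. Let $\widetilde M$ minimize the expected loss $\ell(|x_i-x_k|_M^2-|x_i-x_j|_M^2)$ of a sampled triplet, over $M\succeq0$ with $\|M\|_F\le R$. Define
$$\Gamma=\sum_y\int f^2\,\nabla\eta_y\nabla\eta_y^\top,\qquad p=\sum_y\int f^2\eta_y^2(1-\eta_y),\qquad M_\infty=\frac{|\ell'(0)|}{4p\,\ell''(0)}\,\Gamma.$$

**Theorem 5.** *Assume (S) and $d\ge5$, and fix $R\in(\|M_\infty\|_F,\infty]$. Then $\widetilde M\to M_\infty$.*

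**Remark 4.** We have $\Gamma w=0$ exactly when every $\eta_y$ is constant along the direction $w$. The limit therefore discards precisely the irrelevant directions, even when they are correlated with informative ones. In example (5), it is a positive multiple of $e_1e_1^\top$. Step 1 matters: it produces the weight $f^2$, for which the terms involving $\nabla f$ cancel.

## 4. Conclusion

With overlapping classes, nearest-neighbor triplets return the mining metric to leading order. The remaining drift is slow and can be harmful, while label-blind sampling makes the same loss recover the informative subspace.

These results are asymptotic in a fixed dimension, and we have not run experiments. Since $n^{-2/d}$ is small only when $\log n$ is large compared with $d$, they do not conflict with the gains reported in [1]. Noiseless labels, the effect of a boundary on (3), and dimensions that grow with $n$ remain open.

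## Appendix

Constants $C$ do not depend on $n$, and $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

### A. Two Lemmas

Let $\Omega_s=\{B\succeq0:\|B\|_F\le s\}$. Let $\mathcal O$ be either the positive definite cone or the space of all symmetric matrices.

**Lemma 1.** *Let $F_n$ be random continuous convex functions on the closure of $\mathcal O$, converging pointwise on $\mathcal O$ to a finite deterministic function $F$. Let $s_n\to s\in(0,\infty]$, and suppose $F$ has a unique minimizer $B_*$ on $\Omega_s\cap\mathcal O$. Then $F_n$ attains its minimum on $\Omega_{s_n}$ with probability tending to one, and every sequence of $o_P(1)$-approximate minimizers converges to $B_*$.*

*Proof.* For convex functions, pointwise convergence in probability on an open convex set is uniform on compact subsets [17]. Choose $B_n^*\in\Omega_{s_n}$ tending to $B_*$, and a small $\delta>0$. By compactness and uniqueness, for large $n$, $F$ exceeds $F(B_n^*)$ by a fixed amount on
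$$\{B\in\Omega_{s_n}:\|B-B_n^*\|_F=\delta\}.$$
With probability tending to one, $F_n$ has the same property with half that gap. Convexity extends the gap to all of $\Omega_{s_n}$ outside this sphere. ∎

Under (S), the *Poisson sample* is the labelled Poisson process with intensities $nf_y$. A *local score* $\xi_i$ is a function of the labelled anchor and of the labelled points within distance $h\log^3n$ of it. We require $|\xi_i|\le(\log n)^K(1+m_i)^K$, where $m_i$ counts those points and $K$ is fixed. Let $\bar\xi$ be the expected score of an independent anchor added to the Poisson sample.

**Lemma 2.** *Under (S), for the sample of size $n$, we have $\frac1n\sum_i\xi_i=\bar\xi+\tilde O(n^{-1/2})$ except with negligible probability. The bounds are uniform over scores with the same $K$.*

*Proof.* First take the Poisson sample. By the Mecke formula [18], the left side has mean $\bar\xi$.

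Partition the torus into equal cubes with side between $h\log^3n$ and $2h\log^3n$. Sum the scores in each cube. Replace this sum by zero if the cube and its adjacent cubes together hold more than $(\log n)^{3d+1}$ points. By Poisson tail bounds, this changes the total with negligible probability and changes its mean negligibly.

There are at most $n$ such sums, each $\tilde O(1)$. Color the cubes greedily with $5^d$ colors so that cubes of one color have disjoint neighborhoods. Sums of one color are independent, and Hoeffding's inequality gives the claim.

Finally, condition on the sample having exactly $n$ points. This event has probability at least $1/(e\sqrt n)$, so negligible probabilities remain negligible. ∎

Under (S), for any fixed $k$, every anchor has $k$ hits and a miss within distance $h\log^2n$, except with negligible probability. We set the score of any other anchor to zero. This makes the nearest-neighbor scores below local, and affects their means negligibly.

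### B. Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Bounded support gives $\mathbb E|v|^2\le C\sum_y\int f_y^{1-2/d}<\infty$. For $B\succeq0$,
$$0\le\ell(\langle B,A\rangle)\le\ell(0)+\|B\|_F|v|^2,\tag{6}$$
so $\Lambda$ is finite. It is strictly convex, because for $B\neq0$ we have $\langle B,A\rangle\ne0$ almost surely on $\{b>0\}$.

Also $\Lambda(QBQ^\top)=\Lambda(B)$ for every orthogonal $Q$. Averaging over $Q$ gives
$$\Lambda(B)\ge\Lambda\big((\operatorname{tr}B/d)\,I\big),$$
strictly unless $B$ is a multiple of $I$. This replacement does not increase the Frobenius norm.

The function $s\mapsto\mathbb E\,\ell(sD)$ is strictly convex and has right derivative $\ell'(0)\mathbb ED<0$ at zero. It tends to infinity because $D<0$ with positive probability. Both claims follow. ∎

**Theorem 1.** Take $G=I$.

*Step 1: local limit.* Condition on the first two labelled examples. Almost surely, $x_1$ and $x_2$ are distinct Lebesgue points of every $f_y$, and $f_{y_i}(x_i)>0$.

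Fix $T$. Each remaining example falls within distance $hT$ of $x_1$ or $x_2$ with probability $O(1/n)$. The points in these two windows are therefore within $o(1)$, in total variation, of a Poisson process. Its rescaled intensities $\frac{n-2}{n}f_y(x_i+hz)$ converge to $f_y(x_i)$ in $L^1(|z|\le T)$.

Letting $T\to\infty$ shows that $(u_1,v_1)$ and $(u_2,v_2)$ converge jointly in distribution to independent copies of the local model, with $|u|=\infty$ when $b=0$.

*Step 2: tails.* Let $\nu$ be a finite measure on the bounded support. Covering the support by balls of radius $\rho/2$ gives
$$\int\frac{\nu(dx)}{\nu(\mathrm{Ball}(x,\rho))}\le C\rho^{-d}$$
for $\rho$ up to the diameter of the support. Apply this to $\nu=f_y\,dx$ with $\rho=ht$, and use $(1-q)^{n-1}\le1/((n-1)q)$. We obtain $\Pr(|v_1|>t)\le Ct^{-d}$. For larger $t$ this probability is zero. Since $d\ge3$, the variables $|v_1|^2$ are uniformly integrable.

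Under condition 2, $f-f_y\ge\epsilon f$. The same argument with $\nu=f\,dx$ shows that $|u_1|^2$ is uniformly integrable as well.

*Step 3: averages.* Fix $B\succ0$ and truncate $\ell(\langle B,A_i\rangle)$ at a constant level. By Step 1 and exchangeability, the mean of the average converges and its variance tends to zero. Anchors with $b=0$ contribute zero in the limit, since $\ell(+\infty)=0$. Step 2 and (6) remove the truncation, so
$$\mathcal L_I(h^{-2}B)\to\Lambda(B).\tag{7}$$
Under condition 2, the same reasoning gives $\frac1n\sum_iA_i\to\mathbb EA=(\mathbb ED/d)I$.

*Step 4: minimizers.* By passing to subsequences, assume that $s_n=h^2R_n\to s\in[0,\infty]$. If $s>0$, then (7), Proposition 1 and Lemma 1 give
$$h^2\widehat M(I)\to\min(c,s/\sqrt d)\,I.$$

If $s=0$, then condition 2 holds. Put $F_n(B)=(\mathcal L_I(R_nB)-\ell(0))/s_n$. We have
$$\Big|\frac{\ell(s_nz)-\ell(0)}{s_n}-\ell'(0)z\Big|\le\min(|z|,Cs_nz^2),$$
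so uniform integrability yields $F_n(B)\to\ell'(0)(\mathbb ED/d)\operatorname{tr}B$ for every symmetric $B$. The unique minimizer of this limit on $\Omega_1$ is $I/\sqrt d$, and Lemma 1 applies.

For general $G$ and $R_n=\infty$, apply the result to the features $G^{1/2}x$. This map preserves volume, so $c$ is unchanged. ∎

### C. Proof of Theorem 2

Fix $B\succ0$ and evaluate the objective at $h^{-2}B$. Every miss with a nonzero term lies within $Ch\log^2n$ of its anchor, so Lemma 2 applies.

In the window of an anchor, replacing the intensities by their values at the anchor costs $\tilde O(h)$ in total variation. The score has second moment $\tilde O(1)$, so its mean changes by $o(1)$. Hits and misses are independent Poisson processes, and
$$\int(s-u^\top Bu)_+\,du=\frac{2\kappa\,s^{1+d/2}}{(d+2)\sqrt{\det B}}.$$
Hence the objective converges to
$$\sum_{j=1}^k\mathbb E\Big[(1-\mu)|v^{(j)}|_B^2+\frac{2\mu\kappa\,b}{d+2}\cdot\frac{(1+|v^{(j)}|_B^2)^{1+d/2}}{\sqrt{\det B}}\Big],$$
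where $v^{(j)}$ is the $j$th nearest point of a homogeneous Poisson process of intensity $a$.

Each $v^{(j)}$ is isotropic given the anchor. Replace $B$ by $(\operatorname{tr}B/d)I$. The mean of the first term is unchanged, and by Jensen's inequality the conditional mean of the numerator does not increase. The determinant strictly increases unless $B$ is already a multiple of $I$.

On $B=sI$, the limit is strictly convex in $s$, since $s(s^{-1}+|v|^2)^{1+d/2}$ is. It diverges as $s\to0$ and as $s\to\infty$. It thus has a unique minimizer $c'I$, and Lemma 1 finishes the proof. ∎

### D. Proof of Theorem 3

Fix a compact set $\mathcal G$ of mining metrics. For $G\in\mathcal G$, put $\tilde A_i=G^{1/2}A_iG^{1/2}$ and
$$F_G(B)=\frac1n\sum_i\ell(\langle B,\tilde A_i\rangle)=\mathcal L_G\big(h^{-2}G^{1/2}BG^{1/2}\big).$$

*Step 1: uniform concentration.* Consider the entries of the scores
$$\ell'(c\operatorname{tr}\tilde A_i)\,\tilde A_i,\qquad \ell''(c\operatorname{tr}\tilde A_i)\,\tilde A_i\otimes\tilde A_i,\qquad \mathbf 1\{\operatorname{tr}\tilde A_i<0\}.$$
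Each is $\tilde O(1)$. Their averages are $\nabla F_G(cI)$, $\nabla^2F_G(cI)$ and $e_n(G)$. We claim that these lie within $\tilde O(n^{-1/2})$ of their Poisson means, simultaneously for all $G\in\mathcal G$, except with negligible probability.

Lemma 2 and a union bound give this on an $n^{-2}$-net of $\mathcal G$. At a net point $G$, call an anchor *tied* if two points of its window have $G$-distances from it that differ by at most $h/n$. This is a local score. Integrating over the two points shows that its mean is $\tilde O(1/n)$, so the fraction of tied anchors is $\tilde O(n^{-1/2})$.

If $\|G'-G\|_F\le n^{-2}$, an untied anchor has the same hit, miss and nearest neighbor under $G'$ as under $G$. Its scores then change by $\tilde O(n^{-2})$. This bounds the change in both the averages and the means, and proves the claim. Since $d\ge5$, the error $\tilde O(n^{-1/2})$ is $o(h^2)$.

*Step 2: the mean gradient.* Add an anchor $(x,y)$ to the Poisson sample and use the coordinates $z=G^{1/2}(x'-x)/h$. Hits have intensity $\tilde a(z)=f_y(x+hG^{-1/2}z)$, so the nearest hit has density
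$$\tilde a(v)\exp\Big(-\int_{|z|\le|v|}\tilde a(z)\,dz\Big).$$
The nearest miss is independent of it and has an analogous density.

The scores are even in $u$ and in $v$ separately, so only the even parts of these densities matter. Put $J_a=G^{-1/2}(\nabla^2a)G^{-1/2}/a$, and define $J_b$ likewise. The linear term of $\tilde a$ integrates to zero over a ball. For $|v|\le C\log^2n$, Taylor expansion therefore gives the even part
$$a\,e^{-\kappa a|v|^d}\Big[1+h^2\Big(\tfrac12v^\top J_av-\frac{\kappa a\operatorname{tr}J_a}{2(d+2)}|v|^{d+2}\Big)+\tilde O(h^3)\Big].$$

The term of order one in the mean gradient is $\mathbb E[\ell'(cD)D]\,I/d$, which vanishes by the definition of $c$. For $\theta$ uniform on the unit sphere and symmetric $J$,
$$\mathrm E\big[\theta\theta^\top(\theta^\top J\theta)\big]=\frac{2J+(\operatorname{tr}J)I}{d(d+2)}.\tag{8}$$
At order $h^2$, the radial terms give multiples of $I$. So do the products of $uu^\top$ with $v^\top J_av$, and of $vv^\top$ with $u^\top J_bu$. Let $K$ denote the numerator of (2). Applying (8) to the two remaining terms, and using $\ell'<0$, gives
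$$\nabla F_G(cI)=-\frac{h^2}{d(d+2)}\,G^{-1/2}KG^{-1/2}+h^2\alpha(G)I+o_P(h^2),\tag{9}$$
where the scalar $\alpha(G)$ is bounded on $\mathcal G$.

*Step 3: the Hessian.* The Hessian at $cI$ converges, uniformly in $G$, to the form $B\mapsto\mathbb E[\ell''(cD)\langle B,A\rangle^2]$. Write $B=sI+B_0$ with $\operatorname{tr}B_0=0$. Given the radii, the directions of $u$ and $v$ are independent and uniform. By (8), the form equals
$$s^2\,\mathbb E[\ell''(cD)D^2]+\frac{2\,\mathbb E[\ell''(cD)(|u|^4+|v|^4)]}{d(d+2)}\,\|B_0\|_F^2.\tag{10}$$
It is positive definite. Let $\mathcal H$ be the corresponding operator.

The third derivative of $F_G$ is $\tilde O(1)$, so its Hessian is $\mathcal H+o_P(1)$ throughout the ball of radius $h$ about $cI$. The gradient at $cI$ is $O_P(h^2)$. By convexity, with probability tending to one, the global minimizer is unique, lies in this ball, and equals
$$cI-\mathcal H^{-1}\nabla F_G(cI)+o_P(h^2).$$
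It is positive definite, and hence feasible. Substituting (9) and (10), and conjugating by $G^{1/2}$, gives
$$h^2\widehat M(G)=\big(c+h^2\alpha'(G)\big)G+c\,h^2H+o_P(h^2)$$
with $\alpha'$ bounded. This proves (3).

*Step 4: iteration.* Normalizing the determinant in (3) gives, as long as $G_k\in\mathcal G$,
$$G_{k+1}=G_k+h^2\Phi(G_k)+o_P(h^2),\qquad\Phi(G)=H-\frac{\operatorname{tr}(G^{-1}H)}{d}\,G.$$
The remainder is uniform over $\mathcal G$, so the dependence of $G_k$ on the sample causes no difficulty.

Let $\bar G(t)$ be the right side of (4). Differentiation gives $d\bar G/dt=\det(I+tH)^{-1/d}\,\Phi(\bar G)$, and hence $d\bar G/d\tau=\Phi(\bar G)$. Take $\mathcal G$ to be a compact neighborhood of this path among mining metrics.

The distance $\delta_k$ between $G_k$ and the path at $\tau=kh^2$ satisfies $\delta_0=0$ and
$$\delta_{k+1}\le(1+Ch^2)\delta_k+o_P(h^2).$$
Over $O(h^{-2})$ steps this gives $\max_k\delta_k=o_P(1)$. In particular, with probability tending to one, the iterates never leave $\mathcal G$. This proves (4) and the last assertion. ∎

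### E. Proof of Theorem 4

In Steps 1 and 2, constants do not depend on $\varepsilon$. For small $\varepsilon>0$, both (S) and (O) hold, and $\varepsilon\le\eta\le\frac34$.

*Step 1: $c$ is bounded below.* Write $\lambda_\varepsilon(s)=\mathbb E\,\ell(sD)$. As $\varepsilon\to0$, dominated convergence and (6) give $\lambda_\varepsilon(s)\to\lambda_0(s)$. The case $\varepsilon=0$ satisfies (O) and has $b>0$ almost surely. By Proposition 1, there are $s_1,\delta>0$ such that $\lambda_\varepsilon(s_1)\le\ell(0)-\delta$ for all small $\varepsilon$.

On the other hand, $\lambda_\varepsilon(s)\ge\ell(0)-s\,\mathbb E|u|^2\ge\ell(0)-Cs$, because $\int_0^1|\sin\pi s|^{-2/d}ds<\infty$. Hence $c\ge c_0:=\delta/C$.

*Step 2: the sign of $H$.* Let $\mathbb E_a$ denote the local model with hit intensity $a$ and miss intensity $1-a$. Put
$$g(a)=\mathbb E_a\Big[|\ell'(cD)|\Big(\frac{a}{1-a}|u|^4+|v|^4\Big)\Big],\qquad\phi(a)=g(a)-g(1-a).$$
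Here $\nabla^2b=-\nabla^2a$, so the numerator of (2) is
$$K=-\Big(\int_0^1\phi(\eta)\,\eta''\Big)e_1e_1^\top.$$

Let $0<a\le\frac34$. The moment $\mathbb E_a|v|^4$ is a constant times $a^{-4/d}$, while $\mathbb E_a|u|^4\le C$. Thus $g(a)\le Ca^{-4/d}$. Restricting to the event $|v|\ge|u|$ gives
$$g(a)\ge|\ell'(0)|\big(\mathbb E_a|v|^4-\mathbb E_a|u|^4\big).$$

In $g(1-a)$, the density of $u$ is at most $a$, and $v$ has bounded moments. Therefore
$$0\le g(1-a)\le C+\mathbb E_{1-a}\int_{\mathbb R^d}\big|\ell'\big(c(|z|^2-|v|^2)\big)\big|\,|z|^4\,dz\le C'.$$
For the last inequality, bound $|\ell'|$ by $1$ where $|z|^2<2|v|^2$, and by $e^{L-Lc_0|z|^2/2}$ elsewhere. Altogether,
$$C^{-1}a^{-4/d}-C\le\phi(a)\le Ca^{-4/d}.\tag{11}$$

Differentiating (5) gives
$$\eta''=\pi^2(w-\eta),\qquad w=\frac{9\varepsilon^2}{16\,\eta^3}.$$
Periodicity implies $\int w=\int\eta\le1$. On $|s|\le\varepsilon/\pi$ we have $\eta\le2\varepsilon$, so the integral of $w$ over this interval is at least $9/(64\pi)$. By (11) and $d\ge5$,
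$$\frac{K_{11}}{\pi^2}=\int\phi(\eta)\,\eta-\int\phi(\eta)\,w\le C-C^{-1}\varepsilon^{-4/d}.$$
This is negative for small $\varepsilon$, so $H=-\gamma e_1e_1^\top$ with $\gamma>0$. Fix such an $\varepsilon$.

*Step 3: the two limits.* In (4), the relative weight of the first coordinate is $1-\gamma t$, and
$$\tau=\tau_*\big(1-(1-\gamma t)^{(d-1)/d}\big).$$
This gives the first limit. It also gives
$$(G_k^{-1})_{11}\to(1-\gamma t)^{-(d-1)/d}=(1-\tau/\tau_*)^{-1}.$$

The unlabelled Poisson sample is homogeneous. The displacement from an anchor to its nearest neighbor is therefore independent of the anchor's position. Up to a negligible event, it has the form $hG^{-1/2}Z$, where $Z$ has density $e^{-\kappa|z|^d}$. If its first coordinate is $z$, the probability that the two labels differ is
$$2\int\eta-2\int\eta(s)\eta(s+z)\,ds=e_\infty+\int\big(\eta(s+z)-\eta(s)\big)^2ds.$$
Taylor expansion and Step 1 of Appendix D now give, uniformly on compact sets of mining metrics,
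$$e_n(G)-e_\infty=h^2\,(G^{-1})_{11}\,\frac{\mathrm E|Z|^2}{d}\int(\eta')^2+o_P(h^2).$$
The second limit follows. ∎

### F. Proof of Theorem 5

Algorithm 2 gives each admissible triplet a probability proportional to $1/(N_i-1)$. Put
$$W_{ijk}=r^{-2}\big[(x_k-x_i)(x_k-x_i)^\top-(x_j-x_i)(x_j-x_i)^\top\big].$$
Then $\widetilde M$ minimizes $F(r^2M)$, where
$$F(B)=\frac1n\sum_i\frac1{n\kappa r^d\,(N_i-1)}\sum_{j,k}\ell(\langle B,W_{ijk}\rangle).$$
The inner sum runs over neighbors of $i$ with $y_j=y_i\ne y_k$, and empty sums contribute zero. By Lemma 2, $\nabla F(0)$ and $\nabla^2F(0)$ differ from their Poisson means by $\tilde O(n^{-1/2})=o(r^2)$.

*Step 1: the neighbors of an anchor.* In the Poisson sample, an anchor at $x$ has a Poisson number $N$ of neighbors, with mean $m=n\kappa r^d(f(x)+O(r^2))$. Given $N$, they are i.i.d. There are $N(N-1)$ ordered pairs of them, and
$$\mathrm E[N\mathbf 1\{N\ge2\}]=m(1-e^{-m}),$$
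with $e^{-m}$ negligible. Anchors are thus integrated with weight $f(x)^2+O(r^2)$.

Write two independent neighbors as $(x+r\zeta_1,Y_1)$ and $(x+r\zeta_2,Y_2)$. Let $Y$ be the anchor's label, and let $W=\zeta_2\zeta_2^\top-\zeta_1\zeta_1^\top$. Let $\mathrm E_0$ denote expectation when $\zeta_1,\zeta_2$ are independent and uniform in the unit ball. Relative to that law, their density is
$$1+r\,\nabla f^\top(\zeta_1+\zeta_2)/f+O(r^2).$$

*Step 2: the gradient.* Exchanging the two neighbors changes the sign of $W$. Hence $\mathrm EW=0$ and
$$\mathrm E[W\mathbf 1\{Y_1=Y\ne Y_2\}]=\mathrm E[W\mathbf 1\{Y_1=Y\}]=\mathrm E\Big[W\sum_y\eta_y(x)\big(\eta_y(x+r\zeta_1)-\eta_y(x)\big)\Big].$$
Since $W$ is even in each of $\zeta_1$ and $\zeta_2$, this equals
$$\frac{r^2}2\,\mathrm E_0[W\,\zeta_1^\top Q(x)\zeta_1]+O(r^3),\qquad Q=\sum_y\eta_y\Big(\nabla^2\eta_y+\frac{2\,\nabla\eta_y\nabla f^\top}{f}\Big).$$
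The $(\alpha,\beta)$ entry of $f^2Q$ is $\sum_y\eta_y\,\partial_\beta(f^2\partial_\alpha\eta_y)$. Integration by parts therefore gives $\int f^2Q=-\Gamma$. By symmetry, $\mathrm E_0[W\langle W,\Gamma\rangle]=-2\,\mathrm E_0[W\,\zeta_1^\top\Gamma\zeta_1]$. It follows that
$$\nabla F(0)=\frac{r^2\ell'(0)}4\,\mathrm E_0[W\langle W,\Gamma\rangle]+o_P(r^2).$$

*Step 3: the minimizer.* Given the positions, the event $Y_1=Y\ne Y_2$ has probability $\sum_y\eta_y(x)^2(1-\eta_y(x))+O(r)$. Hence $\nabla^2F(0)\to p\,\ell''(0)\,\mathrm E_0[W\otimes W]$. The third derivative of $F$ is $\tilde O(1)$, except with negligible probability. Thus, for every symmetric $M$,
$$\frac{F(r^2M)-F(0)}{r^4}\to\frac{p\,\ell''(0)}2\Big(\mathrm E_0\langle W,M-M_\infty\rangle^2-\mathrm E_0\langle W,M_\infty\rangle^2\Big).$$
For $B\ne0$ we have $\mathrm E_0\langle W,B\rangle^2=2\operatorname{Var}(\zeta_1^\top B\zeta_1)>0$. The limit is therefore uniquely minimized at $M_\infty$, which is feasible. Lemma 1 gives $\widetilde M\to M_\infty$. ∎
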